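# The attainable power of variable selection under directional false discovery rate control

Claude

*Autonomous unpublished manuscript*

**Abstract** Pooling information across predictors can increase the power of variable selection, but it can also destroy error control when the predictors are correlated. This paper determines how much power is compatible with error control in the Gaussian linear model with unknown variance and any full-rank design with $n>p$. For every coefficient vector, we bound from both sides the best power of procedures that control the directional false discovery rate (FDR) at all parameter values. The bounds match as the level tends to zero, and they depend only on a trimmed sum of squared relative covariances of the least squares estimates. We give a procedure with finite-sample control that attains this limit when $n-p\to\infty$ and a suitable pilot estimate is available. For the ordinary FDR, we obtain a necessary spectral condition for full power, give cases in which it is sufficient, and show that near-optimal power for all designs is NP-hard to achieve.

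**Keywords** variable selection, multiple testing, directional false discovery rate, local aggregation, linear regression

**MSC(2010)** 62J15, 62J05, 62C20

## 1 Introduction

Consider the linear regression model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $X$ is a fixed $n\times p$ matrix of rank $p<n$, and $\beta$ and $\sigma$ are unknown. Write $\Sigma=(X^{\mathrm T}X)^{-1}$ and $\nu=n-p$. Let $\tilde\beta=\Sigma X^{\mathrm T}Y$ and $\hat\sigma^2=\|Y-X\tilde\beta\|^2/\nu$. The aim is to select the active set $\mathcal A=\{j:\beta_j\ne0\}$, whose size is $K$.

A standard error criterion is the false discovery rate (FDR) of Benjamini and Hochberg [7]. Their BH procedure can exceed its level for correlated two-sided Gaussian tests [11, 16]. Finite-sample control in (1.1) is provided by knockoffs [5] and conditional calibration [12]. Barber and Candès [6] showed that knockoffs also control the directional FDR, which counts a wrong sign as a false discovery. Freestone et al. [13] treated prespecified directions when $p+2<n<2p$, and Luo et al. [22] estimated the FDR of a given selection rule.

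Zhang et al. [26] brought the local aggregation of $p$-values [27, 28] into regression. In their simulations, the nonzero coefficients are equal and adjacent. At level 0.05 with 50 active predictors, their Z-mean procedure raised the power from 0.315 (BH) to 0.814 for uncorrelated predictors. However, its empirical FDR was 0.292 when adjacent predictors had correlation 0.7. They left control under arbitrary dependence open, and they drew attention to the effect of estimating $\sigma$ when $p<n<2p$. This raises a general question: for a given design, how much can any method gain from the structure of $\beta$ if its error rate must stay controlled when that structure is absent?

Existing power limits do not answer this question. The boundaries in [1, 3] concern independent statistics with unstructured signals, and the optimality analysis in [2] concerns isotropic random designs. The conditions of Liu and Rigollet [20] and of Li and Fithian [19] allow correlated designs but apply to knockoff methods.

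Our answer is in terms of
$$R_{ij}=\frac{\mathrm{Cov}(\tilde\beta_i,\tilde\beta_j)}{\beta_i\beta_j},\qquad v(T)=\bigg\{\sum_{i,j\in T}\Big(R_{ij}^2+\frac{R_{ii}R_{jj}}{n-p}\Big)\bigg\}^{1/2},\qquad T\subset\mathcal A .\tag{1.2}$$
Some procedure with uniformly vanishing directional FDR finds a fraction $u$ of the active variables if and only if a set $T$ containing that fraction has $v(T)=o(K)$. No condition on the eigenvalues of the design, the sparsity or the signal strength is needed. In this statement the procedure may be tailored to $\beta$, although it must be valid everywhere.

We then remove the tailoring. Suppose that $\nu\to\infty$ and that the nonzero coefficients either have a common magnitude or exceed a fixed multiple of their standard errors. Up to an arbitrarily small change in $\sigma$, selection with full power over a class of such vectors is possible exactly when the signs are recoverable and our criterion holds.

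The closest earlier results concern independent observations. Brennan et al. [9] showed that estimating the proportion of effects of small standardized size $a$ takes of order $a^{-4}$ observations, and Carpentier and Verzelen [10] found minimax rates for testing sparsity. A fourth root also governs honest confidence balls [18, 24], from which we borrow the idea of estimating the loss of a pilot. Azriel and Schwartzman [4] related average correlation to the convergence of Gaussian empirical distributions. Our impossibility proof uses the mixture method [15], and its new ingredient is an explicit prior that works for every design.

Section 2 proves the power bounds. Section 3 gives the data-driven procedure. Section 4 treats the ordinary FDR, Section 5 applies the results to clustered coefficients, and Section 6 concludes.

## 2 The attainable power in linear models

### 2.1 Motivation

A procedure, possibly randomized, reports signs $\hat s\in\{-1,0,1\}^p$ and selects $\hat{\mathcal A}=\{j:\hat s_j\neq0\}$. For $K\ge1$, its power is $K^{-1}\mathrm E\,\#\{j:\hat s_j\beta_j>0\}$. Its directional false discovery proportion is
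$$\mathrm{FDP}=\frac{\#\{j\in\hat{\mathcal A}:\hat s_j\beta_j\le0\}}{|\hat{\mathcal A}|\vee1}.$$
The procedure has *level* $\alpha$ if $\mathrm E(\mathrm{FDP})\le\alpha$ for all $\beta\in\mathbb R^p$ and $\sigma>0$. It then controls the ordinary FDR as well. Let $\Pi_\alpha(\beta,\sigma)$ be the supremum of the power at $(\beta,\sigma)$ over all procedures of level $\alpha$. In asymptotic statements, $X$, $p$ and $\beta$ may depend on $n$.

Suppose that we guess the vector $\beta$ while the truth is $\beta'$. The number of wrong signs in $T$ is at most $\sum_{j\in T}(\beta'_j/\beta_j-1)^2$. This sum has the unbiased estimator
$$Q=\sum_{j\in T}\big\{(\tilde\beta_j/\beta_j-1)^2-\hat\sigma^2\Sigma_{jj}/\beta_j^2\big\},\tag{2.1}$$
whose variance at $(\beta,\sigma)$ is $2v(T)^2$. Hence a correct guess can be confirmed on $T$ when $v(T)$ is much smaller than $|T|$. The main result is that no other use of the data does essentially better. Define
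$$u(\zeta)=\max\{|T|/K:\ T\subset\mathcal A,\ v(T)\le\zeta K\},\qquad\zeta>0 .$$

### 2.2 Upper and lower bounds for every design

Below, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms, and $\Phi$ is the standard normal distribution function.

**Lemma 2.1.** *Let $y\sim N(\mu,C)$ and $0<\delta<1$. Put $Q=\|y\|^2-\mathrm{tr}\,C$ and $\vartheta=\|C\|_F$. Then $\mathrm EQ=\|\mu\|^2$, $\mathrm{Var}\,Q\le2\vartheta^2+4\vartheta\|\mu\|^2$, and*
$$\mathrm P(\|\mu\|^2>2Q+7\vartheta/\delta)\le\delta .$$
*If $\mathrm{tr}\,C$ in $Q$ is multiplied by an independent $\chi^2_\nu/\nu$ variable, the same holds with $\vartheta^2=\|C\|_F^2+(\mathrm{tr}\,C)^2/\nu$.*

*Proof.* In both cases $\mathrm{Var}\,Q=2\vartheta^2+4\mu^{\mathrm T}C\mu$ and $\|C\|_{\rm op}\le\vartheta$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\|\mu\|^2-Q\le\vartheta\sqrt{2/\delta}+2\|\mu\|\sqrt{\vartheta/\delta}\le(\sqrt2+2)\vartheta/\delta+\|\mu\|^2/2 .$$
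Rearranging proves the claim. □

**Theorem 2.1.** *Under model* (1.1)*, for every $\beta\ne0$, $\sigma>0$, $0<\alpha<1$ and $\zeta>0$,*
$$u(\zeta)-\frac{2700\,\zeta}{\alpha^{4}}\ \le\ \Pi_\alpha(\beta,\sigma)\ \le\ u(\zeta)+\alpha+\bigg\{\frac{2\alpha}{\Phi(-\sqrt{12/\zeta})}\bigg\}^{1/2}.$$

*Proof.* We begin with the lower bound. Let $T$ attain $u(\zeta)$; we may assume that it is nonempty. With $\delta=\alpha/4$ and $Q$ from (2.1), put
$$B=2Q+21\delta^{-3}(\hat\sigma/\sigma)^2v(T).\tag{2.2}$$
Report the signs of $\beta$ on $T$ if $B\le\alpha|T|/2$, and select nothing otherwise.

Let the true parameter be any $(\beta',\sigma')$. Chernoff's bound gives $\mathrm P(\sigma'^2>3\hat\sigma^2/\delta^2)\le(e\delta^2/3)^{\nu/2}\le\delta$. Apply Lemma 2.1 with $\vartheta=(\sigma'/\sigma)^2v(T)$. With probability at least $1-2\delta$, the number of wrong signs in $T$ is at most $B$. The level is therefore at most $\alpha/2+2\delta=\alpha$.

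At $(\beta,\sigma)$ we have $\mathrm E|B|\le(2\sqrt2+1344\alpha^{-3})v(T)$. By Markov's inequality, nothing is selected with probability at most $2700\alpha^{-4}v(T)/|T|$. This gives the lower bound.

The upper bound takes four steps.

*Step 1: a partition of $\mathcal A$.* Let $W_{ij}=R_{ij}^2+R_{ii}R_{jj}/\nu\ge0$, and let $d$ maximize
$$2\zeta^2K\sum_jd_j-d^{\mathrm T}Wd\quad\text{over }[0,1]^{\mathcal A}.$$
The Kuhn–Tucker conditions give
$$(Wd)_j\ge\zeta^2K\ \text{ if }d_j<1,\qquad (Wd)_j\le\zeta^2K\ \text{ if }d_j>0.\tag{2.3}$$
Hence $d^{\mathrm T}Wd\le\zeta^2K^2$. The set $T=\{j:d_j=1\}$ has $v(T)^2\le d^{\mathrm T}Wd$, so $|T|\le Ku(\zeta)$.

*Step 2: a prior.* For $j\in\mathcal A$, put $z_j=\sigma X\Sigma e_j/\beta_j$, where $e_j$ is the $j$-th unit vector. Then $z_i^{\mathrm T}z_j=R_{ij}$. Let $P_X$ be the projection onto the column space of $X$, and set
$$G_0=\frac{\sum_jd_jz_jz_j^{\mathrm T}}{6\zeta K},\qquad\kappa=\frac{\sum_jd_jR_{jj}}{6\zeta K\nu},\qquad G=G_0+\kappa P_X .$$
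Then
$$\|G_0\|_F^2+\nu\kappa^2=\frac{d^{\mathrm T}Wd}{36\zeta^2K^2}\le\frac1{36},\qquad\|G\|_{\rm op}\le\|G_0\|_F+\kappa\le\frac{\sqrt2}6<\frac14.\tag{2.4}$$
Draw $g\sim N(0,G)$, and generate $Y$ from
$$\beta'=\beta+\sigma\Sigma X^{\mathrm T}g,\qquad\sigma'^2=(1-\kappa)\sigma^2.$$
Write $\mathrm E'$ for expectation under this mixture and $\mathrm E$ for expectation at $(\beta,\sigma)$. We have $X\beta'=X\beta+\sigma g$ and $\beta'_j/\beta_j=1+z_j^{\mathrm T}g$. For $j\in\mathcal A\setminus T$, (2.3) gives
$$m_j:=\mathrm{Var}(z_j^{\mathrm T}g)=(Wd)_j/(6\zeta K)\ge\zeta/6 .$$

*Step 3: a sign change is hard to detect.* Fix $j\in\mathcal A\setminus T$. Put $\xi=z_j^{\mathrm T}g/\sqrt{m_j}\sim N(0,1)$ and $w=Gz_j/\sqrt{m_j}$. The vector $w$ lies in the column space of $X$, and $\|w\|^2\le\|G\|_{\rm op}$. Given $\xi$,
$$(Y-X\beta)/\sigma\sim N(\xi w,\,I+H),\qquad H=G_0-ww^{\mathrm T}-\kappa(I-P_X).$$
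By (2.4), the eigenvalues $h_i$ of $H$ are at least $-1/4$, and
$$\|H\|_F^2\le\|G_0\|_F^2+\|w\|^4+\nu\kappa^2\le1/12 .$$
Let $q_\xi$ be this conditional density and $\phi_n$ the $N(0,I_n)$ density. Gaussian integration gives
$$\int\frac{\phi_n^2}{q_\xi}=\prod_i\Big(1+\frac{h_i^2}{1+2h_i}\Big)^{1/2}\exp\{\xi^2w^{\mathrm T}(I+2H)^{-1}w\}\le e^{1/12+\xi^2/2}.$$
By the Cauchy–Schwarz inequality, every statistic $f\in[0,1]$ satisfies $\mathrm E'(f\mid\xi)\ge(\mathrm Ef)^2e^{-1/12-\xi^2/2}$. Also, $\beta'_j\beta_j\le0$ whenever $\xi\le-\sqrt{6/\zeta}$. Integrating over these values of $\xi$ gives
$$\mathrm E'\big[f\,1\{\beta'_j\beta_j\le0\}\big]\ge\frac{e^{-1/12}}{\sqrt2}\Phi(-\sqrt{12/\zeta})(\mathrm Ef)^2\ge\frac12\Phi(-\sqrt{12/\zeta})(\mathrm Ef)^2.\tag{2.5}$$

*Step 4: summation.* For a procedure of level $\alpha$, let $f_j=1\{\hat s_j\beta_j>0\}K/(|\hat{\mathcal A}|\vee K)$. The FDP at $\beta'$ is at least $K^{-1}\sum_jf_j1\{\beta'_j\beta_j\le0\}$, and its $\mathrm E'$-mean is at most $\alpha$. By (2.5),
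$$\frac1K\sum_{j\in\mathcal A\setminus T}\mathrm Ef_j\le\bigg\{\frac1K\sum_{j\in\mathcal A\setminus T}(\mathrm Ef_j)^2\bigg\}^{1/2}\le\bigg\{\frac{2\alpha}{\Phi(-\sqrt{12/\zeta})}\bigg\}^{1/2}.$$
The indices in $T$ contribute at most $u(\zeta)$ to $K^{-1}\sum_j\mathrm Ef_j$. Finally, at $\beta$,
$$\frac{\#\{j:\hat s_j\beta_j>0\}-\sum_jf_j}K\le1-\frac K{|\hat{\mathcal A}|\vee K}\le\mathrm{FDP},$$
and the right side has mean at most $\alpha$. Adding the three terms completes the proof. □

**Corollary 2.1.** *Let $u\in[0,1]$. Along any sequence of models* (1.1)*, there are levels $\alpha_n\to0$ with $\liminf\Pi_{\alpha_n}(\beta,\sigma)\ge u$ if and only if there are sets $T\subset\mathcal A$ with $\liminf|T|/K\ge u$ and $v(T)=o(K)$.*

*Proof.* If $v(T)\le\zeta_nK$ with $\zeta_n\to0$, use the lower bound with $\alpha_n=\zeta_n^{1/5}$. Conversely, use the upper bound with $\zeta_n\to0$ so slowly that $\alpha_n/\Phi(-\sqrt{12/\zeta_n})\to0$. □

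**Remark 2.1.** Multiplying $\beta$ by $c$ changes $u(\zeta)$ into $u(c^2\zeta)$. For a fixed small $\alpha$, the two bounds therefore agree up to a constant factor in signal strength and an error of order $\sqrt\alpha$ in power. If $\sigma$ is known, the proof applies with $\nu=\infty$, $\kappa=0$ and $\hat\sigma=\sigma$.

**Remark 2.2.** The theorem extends to singular designs, including $p>n$. Take $\Sigma=(X^{\mathrm T}X)^+$ and $\nu=n-\mathrm{rank}\,X$, assume that $\nu\ge1$ or that $\sigma$ is known, and admit only estimable coefficients into $T$. The upper bound then increases by $2\alpha$. To see this, choose $x\in\ker X$ that is nonzero at every nonestimable coordinate. The vectors $\beta\pm Mx$ give the same law as $\beta$, and for large $M$ each such active coordinate changes sign in one of them. Hence these coordinates contribute at most $2\alpha K$ to $\sum_j\mathrm Ef_j$.

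## 3 A data-driven procedure for variable selection

### 3.1 The procedure

We now replace the guess by a pilot estimate, such as a mean filter or the adaptive LASSO. The information is split by adding noise, as in [17, 23]. The unknown variance is handled by maximizing over a confidence interval, as in [8].

Fix $\eta>0$ and $0<\gamma<1$, and put $\delta=\alpha/6$. Let $J=[\nu/(\eta\chi^2_{\nu,1-\delta/2}),\ \nu/(\eta\chi^2_{\nu,\delta/2})]$, where $\chi^2_{\nu,x}$ denotes the $x$-quantile. The procedure has the following steps.

- Draw $\omega\sim N(0,\Sigma)$ and put $U=\tilde\beta+\sqrt\eta\,\hat\sigma\omega$. Compute a pilot $b\in\mathbb R^p$ from $(U,\hat\sigma)$ by any method. Let $k$ be the size of its support, and select nothing if $k=0$.

- On the support of $b$, put
$$C_{ij}=\frac{\Sigma_{ij}}{b_ib_j},\qquad q_j=\hat\sigma^2C_{jj}+\Big(\frac{U_j}{b_j}-1\Big)^2,\qquad\hat W_{ij}=\hat\sigma^4C_{ij}^2+\frac{q_iq_j}\nu .$$
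Maximize the concave function $\sum_jd_j-d^{\mathrm T}\hat Wd/(\gamma^4k)$ over $[0,1]^k$, and let $T=\{j:d_j\ge\gamma\}$.

- With $Z_j(r)=\{\tilde\beta_j+r(\tilde\beta_j-U_j)\}/b_j$ and $\tau_r^2=\eta r(1+r)\hat\sigma^2$, define
$$B_0(r)=2\sum_{j\in T}\{(Z_j(r)-1)^2-\tau_r^2C_{jj}\}+7\tau_r^2\|C_{TT}\|_F/\delta,$$
$$B_t(r)=\sum_{j\in T}e^{-tZ_j(r)-t^2\tau_r^2C_{jj}/2}+\bigg\{\frac{2^t}\delta\sum_{i,j\in T}\big|e^{t^2\tau_r^2C_{ij}}-1\big|\bigg\}^{1/2},\quad t=1,\dots,n.$$

- Let $\hat B=\min_{0\le t\le n}\max_{r\in J}B_t(r)$. Report the signs of $b$ on $T$ if $\hat B\le\alpha|T|/2$, and select nothing otherwise.

### 3.2 Theoretical properties

**Theorem 3.1.** *Under model* (1.1)*, the procedure has level $\alpha$ for every design and every pilot.*

*Proof.* Let $r_0=\sigma^2/(\eta\hat\sigma^2)$, so that $\mathrm P(r_0\in J)=1-\delta$. Given $\hat\sigma$, the vectors $U$ and $\tilde\beta+r_0(\tilde\beta-U)$ are jointly Gaussian with cross-covariance $(\sigma^2-r_0\eta\hat\sigma^2)\Sigma=0$. Put $x_j=\beta_j/b_j$. Given $(U,\hat\sigma,b)$, the set $T$ is fixed and
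$$Z:=Z(r_0)\sim N(x,\tau_{r_0}^2C).\tag{3.1}$$
The wrong signs in $T$ form the set $N=\{j\in T:x_j\le0\}$. Since $|N|\le\sum_{j\in T}(x_j-1)^2$, Lemma 2.1 gives $\mathrm P(|N|>B_0(r_0))\le\delta$.

For $t\ge1$, the first sum in $B_t(r_0)$ is at least $\sum_{j\in N}\exp\{-t(Z_j-x_j)-t^2\tau_{r_0}^2C_{jj}/2\}$. This variable has conditional mean $|N|$ and conditional variance $\sum_{i,j\in N}\{\exp(t^2\tau_{r_0}^2C_{ij})-1\}$. Chebyshev's inequality gives $\mathrm P(|N|>B_t(r_0))\le2^{-t}\delta$.

Thus $\mathrm P(|N|>\hat B)\le3\delta$, and $\mathrm E(\mathrm{FDP})\le\alpha/2+3\delta=\alpha$. □

**Theorem 3.2.** *Fix $\alpha$ and $\eta$. Let $\gamma\to0$ and $\zeta_n+\nu^{-1/2}=o(\gamma^2)$. Assume that $\#\{j:\mathrm{sgn}\,b_j\ne\mathrm{sgn}\,\beta_j\}=o_p(K)$ and that one of the following holds:*

(A) *$\sum_{j:b_j\ne0}(\beta_j/b_j-1)^2=o_p(K)$;*

(B) *$|\beta_j|\ge c\sigma\Sigma_{jj}^{1/2}$ on $\mathcal A$ for a fixed $c>0$, and $|b_j|=\max(|U_j|,\hat\sigma\Sigma_{jj}^{1/2})$ whenever $b_j\ne0$.*

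*Then the power of the procedure is at least $u(\zeta_n)-o(1)$.*

*Proof.* We have $k=K+o_p(K)$. We work on the event $1/2\le\hat\sigma^2/\sigma^2\le2$, whose probability tends to one. Given $\hat\sigma$, each $D_j=|U_j-\beta_j|/(\hat\sigma\Sigma_{jj}^{1/2})$ is the absolute value of a centered normal variable with variance at most $\eta+2$. Under (B), for $j\in\mathcal A$ with $b_j\neq0$,
$$\{1+2(1+D_j)/c\}^{-1}\le|x_j|\le1+D_j.\tag{3.2}$$

*Step 1: the size of $T$.* The maximum in the quadratic program is nonnegative, so $d^{\mathrm T}\hat Wd\le\gamma^4k^2$. Since $d_j\ge\gamma$ on $T$,
$$\hat\sigma^2\|C_{TT}\|_F\le\gamma k,\qquad\sum_{j\in T}q_j\le\gamma k\sqrt\nu.\tag{3.3}$$

Let $T^*$ attain $u(\zeta_n)$. For fixed $M\ge2$, put $T_M=\{j\in T^*:b_j\ne0,\ 0<x_j\le M\}$. On $T_M$,
$$\hat\sigma^2|C_{ij}|\le2M^2|R_{ij}|,\qquad(U_j/b_j-1)^2\le2M^2\{(U_j/\beta_j-1)^2+1\}.$$
Moreover, $\sum_{j\in T^*}(U_j/\beta_j-1)^2=O_p(\sum_{j\in T^*}R_{jj})$. It follows that
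$$\sum_{i,j\in T_M}\hat W_{ij}=O_p\{v(T^*)^2+K^2/\nu\}=o_p(\gamma^4K^2).$$
Comparing $d$ with the indicator of $T_M$ gives $|T|\ge\sum_jd_j-\gamma k\ge|T_M|-o_p(K)$.

Under (A), $|T^*\setminus T_M|=o_p(K)$. Under (B), it is at most $o_p(K)+\#\{j\in\mathcal A:D_j>M-1\}$. Letting $M\to\infty$, we obtain in both cases
$$|T|\ge Ku(\zeta_n)-o_p(K).$$
The set $T$ contains $o_p(K)$ wrong signs, and it is discarded only if $|T|<2\hat B/\alpha$. It therefore remains to prove that $\hat B=o_p(K)$.

For this purpose, put $\theta=(r_0-r)/(1+r_0)$. Uniformly in $r\in J$,
$$Z_j(r)=(1-\theta)Z_j+\theta U_j/b_j,\qquad|\theta|+|\tau_r^2-\tau_{r_0}^2|/\hat\sigma^2=O_p(\nu^{-1/2}).\tag{3.4}$$

*Step 2: case* (A). Let $y=(Z_j-1)_{j\in T}$ and $y'=(U_j/b_j-1)_{j\in T}$. By (3.1), (3.3) and the moment formulas of Lemma 2.1, we have $B_0(r_0)=o_p(K)$ and $\|y\|^2+\|y'\|^2=o_p(K\sqrt\nu)$. For $|\theta|\le1$,
$$\big|\,\|(1-\theta)y+\theta y'\|^2-\|y\|^2\big|\le5|\theta|(\|y\|^2+\|y'\|^2).$$
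Together with (3.3) and (3.4), this gives $\max_{r\in J}|B_0(r)|=o_p(K)$.

*Step 3: case* (B). Here $\hat\sigma^2|C_{ij}|\le1$ and $|U_j/b_j|\le1$. Fix $t\ge1$. By (3.3), $\sum_{i,j\in T}\hat\sigma^2|C_{ij}|\le\gamma k^2$. Hence the second term of $B_t(r)$ is $o_p(K)$ uniformly in $r$.

Put $t_\pm=t(1\pm\nu^{-1/4})$. By (3.4), the first term is, uniformly in $r$, at most
$$\{1+o_p(1)\}\sum_\pm\sum_{j\in T}\exp(-t_\pm Z_j-t_\pm^2\tau_{r_0}^2C_{jj}/2).$$
The double sum has conditional mean $\sum_\pm\sum_{j\in T}e^{-t_\pm x_j}$. For large $n$, its terms are bounded as follows.

- The null indices in $T$ contribute $o_p(K)$.
- The $o_p(K)$ active indices with wrong signs have terms at most $e^{2t(1+D_j)}$. They contribute $o_p(K)$ by the Cauchy–Schwarz inequality.
- By (3.2), the other indices contribute at most $2\sum_{j\in\mathcal A}\exp[-t/\{2+4(1+D_j)/c\}]$. The mean of this sum, divided by $K$, tends to zero as $t\to\infty$, uniformly in $n$.

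Markov's inequality and the minimization over $t$ now give $\hat B\le o_p(K)$. □

Let $\Theta_n\subset\mathbb R^p\setminus\{0\}$ be a class of coefficient vectors. Call it *recoverable* at $\sigma$ if some rule, with no error guarantee, has $\#\{j:\hat s_j\ne\mathrm{sgn}\,\beta_j\}=o_p(K)$ uniformly over $\Theta_n$. Call it *selectable* at $\sigma$ if procedures of levels $\alpha_n\to0$ have power tending to one uniformly over $\Theta_n$. Consider the condition
$$\inf_{\beta\in\Theta_n}u(\zeta_n)\to1\quad\text{for some }\zeta_n\to0.\tag{3.5}$$

**Theorem 3.3.** *Fix $\sigma>0$ and any sequence of designs in* (1.1)*.*

(a) *If $\Theta_n$ is selectable at $\sigma$, then it is recoverable at $\sigma$ and* (3.5) *holds.*

(b) *Let $\nu\to\infty$. Assume that $\Theta_n\subset\{0,\pm a_n\}^p$, or that all nonzero coefficients in $\Theta_n$ satisfy $|\beta_j|\ge c\sigma\Sigma_{jj}^{1/2}$ for a fixed $c>0$. If $\Theta_n$ is recoverable at some fixed $\sigma_+>\sigma$ and* (3.5) *holds, then it is selectable at $\sigma$.*

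*Proof.* (a) A vanishing FDP and power tending to one imply $o_p(K)$ sign errors. Condition (3.5) follows as in Corollary 2.1, where $\zeta_n$ depends only on $\alpha_n$.

(b) Choose $\eta$ with $(1+\eta)\sigma^2<\sigma_+^2$. With probability tending to one, we can add independent $N(0,(\sigma_+^2-\sigma^2-\eta\hat\sigma^2)\Sigma)$ noise to $U$; otherwise put $b=0$. Given $\hat\sigma$, the result has law $N(\beta,\sigma_+^2\Sigma)$. Multiplying by $X$ and adding a simulated residual produces a response with noise level $\sigma_+$.

Apply the recovery rule to this response to obtain signs $s_j$. In the two cases, take $b_j=a_ns_j$ or $b_j=s_j\max(|U_j|,\hat\sigma\Sigma_{jj}^{1/2})$, respectively. Theorem 3.2 applies along every sequence from $\Theta_n$, so the worst-case power tends to one for each fixed $\alpha$. A diagonal argument gives $\alpha_n\to0$. The values $\sigma$ and $a_n$ enter only through the pilot, so Theorem 3.1 ensures validity at all parameter values. □

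## 4 Variable selection with the ordinary FDR

In this section only selected zero coefficients count as errors, and the power is $\mathrm E|\hat{\mathcal A}\cap\mathcal A|/K$. Say that *full power is attainable* if procedures whose ordinary FDR tends to zero uniformly in the parameters have power tending to one at $(\beta,\sigma)$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $R$, and let $\Omega$ be the correlation matrix of $\tilde\beta_{\mathcal A}$.

**Theorem 4.1.** (a) *If full power is attainable, then*
$$\lambda_{\lceil\epsilon K\rceil}=o(\sqrt K)\quad\text{for every }0<\epsilon<1.\tag{4.1}$$

(b) *If $\|\Omega\|_F^2=O(K)$ and $K=O(\nu)$, then attainability of full power, condition* (4.1)*, and the criterion of Corollary* 2.1 *with $u=1$ are equivalent.*

(c) *Let $K\to\infty$ and $K=O(\nu)$, and assume* (4.1)*. Put $\beta^*_j=\xi_j\beta_j$, where the $\xi_j$ are independent and uniform on $[1,2]$. For each fixed $\alpha$, the best power at $(\beta^*,\sigma)$ under ordinary FDR control at level $\alpha$ tends to one in probability.*

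*Proof.* (a) Suppose that $r=\lceil\epsilon K\rceil$ and $\lambda_r^2\ge cK$ along a subsequence. Let $V$ be the span of the top $r$ eigenvectors of $R$. We use a continuous version of the random walk of Lovett and Meka [21].

Start a standard Brownian motion in $V$ at zero. Whenever a coordinate reaches $\pm1$, freeze it and continue along the directions in $V$ that leave all frozen coordinates unchanged. Let $\Delta$ be the position at time $t_0=2K/r$, and let $F$ be the number of frozen coordinates at that time. The motion always has dimension at least $r-F$, so
$$K\ge\mathrm E\|\Delta\|^2\ge t_0(r-\mathrm EF).$$
Thus $\mathrm EF\ge r/2$, and by symmetry $\mathrm E\#\{j:\Delta_j=-1\}\ge r/4$. The exponential martingale gives $\mathrm Ee^{x^{\mathrm T}\Delta}\le e^{t_0\|x\|^2/2}$ for all $x$.

With $z_j$ as in Section 2, put $g=\sum_j(R^{-1}\Delta)_jz_j$ and $\beta'=\beta+\sigma\Sigma X^{\mathrm T}g$. Then $\beta'_j=\beta_j(1+\Delta_j)$ on $\mathcal A$. Let $\Delta'$ be an independent copy of $\Delta$. The likelihood ratio of the mixture over $(\beta',\sigma)$ to the law at $(\beta,\sigma)$ has second moment
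$$\mathrm E\exp(\Delta^{\mathrm T}R^{-1}\Delta')\le\exp\{t_0K/(2\lambda_r^2)\}\le\exp\{1/(c\epsilon)\}.$$

The event $\{|\mathcal A\setminus\hat{\mathcal A}|\le\epsilon K/8,\ |\hat{\mathcal A}|\le2K\}$ has probability tending to one at $(\beta,\sigma)$. By the Cauchy–Schwarz inequality, the same is true under the mixture. The FDR under the mixture is then at least $\epsilon/16-o(1)$, a contradiction.

(b) By (a) and Corollary 2.1, it suffices to derive the criterion from (4.1). Suppose that $S=\{j:R_{jj}\ge\epsilon\sqrt K\}$ has at least $\epsilon K$ elements along a subsequence. Since $\mathrm{tr}\,\Omega_{SS}=|S|$, at least $|S|^2/(4\|\Omega\|_F^2)$ eigenvalues of $\Omega_{SS}$ are at least $1/2$. By diagonal scaling and interlacing, a fixed fraction of the eigenvalues of $R$ are at least $\epsilon\sqrt K/2$. This contradicts (4.1).

Hence, for some $\epsilon_n\to0$, the set $T=\{j:R_{jj}\le\epsilon_n\sqrt K\}$ has $K-o(K)$ elements. It satisfies $v(T)^2\le\epsilon_n^2K(\|\Omega\|_F^2+K^2/\nu)=o(K^2)$.

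(c) Choose $r=o(K)$ with $\lambda_{r+1}=o(\sqrt K)$. Let $V$ be as in (a), and let $P$ project onto $V^\perp$. By [25, Theorem 1.1], the projection of $\xi$ onto any $m$-dimensional subspace has density at most $C_0^m$, where $C_0$ is universal. Its norm is thus at most $t\sqrt m$ with probability at most $(C_1t)^m$, where $C_1$ is universal.

For each $S\subset\mathcal A$ with $|S|\ge\alpha K/2$, apply this to the orthogonal complement in $\mathbb R^S$ of the restriction of $V$ to $S$. For large $n$, this complement has dimension at least $\alpha K/4$. Take $t$ small and use a union bound over at most $2^K$ sets. With probability tending to one, every $x$ with at least $\alpha K/2$ zeros then satisfies $\|P(x-\xi)\|^2\ge c_\alpha K$, where $c_\alpha=t^2\alpha/4$.

Form $B$ as in (2.2), applying Lemma 2.1 to $y=P(\tilde\beta_j/\beta_j-\xi_j)_{j\in\mathcal A}$. The role of $v(T)^2$ is now played by $\|PRP\|_F^2+(\mathrm{tr}\,PRP)^2/\nu=o(K^2)$. Select $\mathcal A$ if $B<c_\alpha K$. As in Theorem 2.1, the FDR is at most $\alpha$, and $B=o_p(K)$ at $(\beta^*,\sigma)$. □

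Thus the directional FDR allows one to discard $o(K)$ coordinates, whereas for typical magnitudes the ordinary FDR allows one to discard $o(K)$ eigenvectors. For particular magnitudes there is a computational obstacle. Below, a polynomial-time procedure takes a rational design as input and has access to the binary digits of $Y$.

**Theorem 4.2.** *Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time procedure has both of the following properties:*

(i) *its ordinary FDR is at most $0.1$ in every model* (1.1) *with a rational design;*

(ii) *its power at $(\beta,\sigma)=(\mathbf 1,1)$ is at least $1/2$ for every design on which some procedure with ordinary FDR at most $0.1$ has power at least $0.9$ at $(2^{-p}\mathbf 1,1)$.*

*Proof.* By [14], it is NP-hard to distinguish integer linear systems in which 99% of the equations can be satisfied from those in which no real vector satisfies more than 1%. If more than 1% of the equations are homogeneous, we are in the first case. Otherwise, delete these equations and rescale the others to obtain a system $Ax=\mathbf 1$ with $p$ rows. Either $0.98p$ rows can be satisfied, or at most $0.02p$ can.

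By Cramer's rule, there is an integer $m_0$, polynomial in the input length, with two properties. Each feasible subsystem has a solution with $\|Ax\|\le2^{m_0}$, and each infeasible subsystem has residual norm at least $2^{-m_0}$. Let $P$ project onto the orthogonal complement of the columns of $A$. Let $m$ be the least integer with $2^{m-p-m_0}\ge100\sqrt{10p}$, and form $X$ by stacking $2^mP$ above $2^{-m}I_p$.

In the first case, some $\beta'=\mathbf 1-Ax$ has at most $0.02p$ nonzero entries and $\|X(\beta'-\mathbf 1)\|\le0.01$. The two laws of $Y$ are within $0.01$ in total variation. At $\beta'$ we have $|\hat{\mathcal A}|/p\le0.02+\mathrm{FDP}$. By (i), the power at $(\mathbf 1,1)$ is at most $0.13$.

In the second case, consider the rule that selects all variables if the first $p$ responses are within $\sqrt{10p}$ of $2^{m-p}P\mathbf 1$, and none otherwise. Its power at $(2^{-p}\mathbf 1,1)$ is at least $0.9$ by Markov's inequality. If $\beta'$ has more than $0.02p$ zeros, the mean of these responses is at least $100\sqrt{10p}$ from that center. Projecting onto the direction of the difference bounds the selection probability by $(2/99)\sup_xx\Phi'(x)<0.01$ for every $\sigma'$. The rule therefore has FDR at most $0.02$, and (ii) gives power at least $1/2$.

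A constant number of simulated runs at $(\mathbf 1,1)$, with Gaussian variables generated to polynomial precision, distinguishes the two cases. □

## 5 Applications to clustered coefficients

We return to the setting that motivated the Z-mean procedure. Suppose that, for some scale $s_n$,
$$\sigma^2\min_j\Sigma_{jj}\ge c\,s_n^2,\qquad\sigma^2\|\Sigma\|_{\rm op}\le C\,s_n^2,\tag{5.1}$$
where $c,C>0$ are fixed. Then $s_n$ is the order of the standard errors.

The Gram matrix $X^{\mathrm T}X=n(\rho^{|i-j|})$ is the population version of the design in [26]. Its inverse is tridiagonal, and (5.1) holds with $s_n^2=\sigma^2/\{n(1-\rho^2)\}$, $c=1$ and $C=4$. This allows $\rho\to1$.

Let $\Theta_n$ consist of the vectors whose $K$ nonzero entries form runs of length at least $L$, each run having the value $a$ or $-a$.

**Corollary 5.1.** *Assume* (5.1) *and $\nu\to\infty$. If $\Theta_n$ is selectable, then*
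$$(a/s_n)\min(K,n-p)^{1/4}\to\infty.\tag{5.2}$$
*Conversely, if* (5.2) *holds and $La^2/(s_n^2\log p)\to\infty$, then $\Theta_n$ is selectable with a mean filter as the pilot. If $K=O(\nu)$, then* (5.2) *is also necessary for full power under the ordinary FDR.*

*Proof.* By (5.1), $v(T)^2$ has order $(s_n/a)^4(K+K^2/\nu)$ whenever $|T|\ge K/2$. Thus (5.2) is equivalent to (3.5). Necessity follows from Theorems 3.3(a) and 4.1(b).

For sufficiency, choose an integer $\ell\ge0$ with $\ell=o(L)$ and $(\ell+1)a^2/(s_n^2\log p)\to\infty$. Let $\bar U_j$ be the mean of the $U_i$ with $|i-j|\le\ell$, and put
$$b_j=\bar U_j\,1\{|\bar U_j|\ge\tfrac12\max_i|\bar U_i|\}.$$
By (5.1) and a Gaussian union bound, the noise in $\bar U_j$ is $o_p(a)$ uniformly in $j$. Hence $\max_i|\bar U_i|=a\{1+o_p(1)\}$. With probability tending to one, $b_j=\beta_j\{1+o_p(1)\}$ uniformly outside the $O(\ell K/L)=o(K)$ indices whose windows cross the end of a run. On these exceptional indices, $|\beta_j/b_j|\le3$ whenever $b_j\ne0$. Theorem 3.2(A) and a diagonal argument finish the proof. □

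When $L\ge\min(K,\nu)^{1/2}\log p$, condition (5.2) is therefore necessary and sufficient. It permits $a/s_n\to0$. In that range the BH procedure has power at most $\alpha+o(1)$, because it selects only $p$-values below $\alpha$.

Other forms of dependence change the threshold. Consider one run with common standard error $s_n$ and $K=O(\nu)$. Evaluating $v(T)$ for $|T|\ge K/2$ turns Corollary 2.1 with $u=1$ into the conditions in Table 1.

**Table 1** Necessary and sufficient conditions for $\Pi_{\alpha_n}(\beta,\sigma)\to1$ with some $\alpha_n\to0$

| Correlation of the least squares estimates | Condition |
|---|---|
| Bounded operator norm | $a/s_n\gg K^{-1/4}$ |
| $\Omega_{ij}\asymp(1+\lvert i-j\rvert)^{-\theta}$, $0<\theta<1/2$ | $a/s_n\gg K^{-\theta/2}$ |
| $\Omega_{ij}=\varrho_n\ge0$ for $i\ne j$ | $a/s_n\gg\max(K^{-1/4},\varrho_n^{1/2})$ |

## 6 Conclusion

For Gaussian linear models, the quantity $v(T)$ determines the best power that is compatible with a vanishing directional FDR, whatever the design. Its first term measures the cost of noise and dependence among the estimates, and its second term measures the cost of estimating $\sigma$. Local aggregation can be made valid in finite samples for every full-rank design with $n>p$, and it reaches the limit under the conditions of Corollary 5.1.

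Several questions remain. The constants in Theorem 2.1 and in the procedure are conservative, and we have not studied numerical performance. The sufficiency part of Theorem 3.3 does not cover coefficients that are both unequal and much smaller than their standard errors; Theorem 3.2 covers them only when their magnitudes can be estimated. It would also be useful to find the corresponding criterion for generalized linear models.
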